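# How many misses can randomization save a simple plan?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision-maker uses a finite automaton to forecast a deterministic periodic weather sequence, and he observes each day's weather after forecasting it. Kalai and Solan showed that random transitions can lower his rate of misses, and asked for bounds on the improvement. We measure it by the ratio of miss rates. For every $n\ge4$ and every $m$ there is a sequence on which every deterministic $m$-state automaton misses at least $\frac12(\log_2 n-1)$ times as often as a random $n$-state automaton. This is asymptotically sharp: for $m\ge4n^2\lceil\log_2n\rceil^2$ the worst-case ratio is $(\frac12+o(1))\log_2n$. The ratio is $O(\log^2n)$ for $m=2n$, at most $8n$ for $m=n$, and exactly $2$ for $m=n=2$. For $n\ge4$, no finite bound survives if signals may carry information besides the weather.

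*JEL classification:* C61; C44

*Keywords:* Finite automata; Randomization; Forecasting; Bounded memory

## 1. Introduction

Kalai and Solan [10] found that a decision-maker confined to a small automaton may profit from tossing coins, even when the world is deterministic and ignores his actions. In their example, two rainy days are followed by one shiny day, over and over. With two states, the best deterministic automaton errs about the umbrella on one third of the days, and a random automaton errs on one quarter. How far can this ratio of $4/3$ be pushed?

This is a form of their open problem (c). We study it in the class to which their example belongs: periodic weather that is observed at the end of each day.

There are two main conclusions. First, a random $n$-state automaton can divide the number of misses by about $\frac12\log n$, and no amount of deterministic memory fixed in advance removes this advantage. (All logarithms are to base 2.) Second, this is the correct factor. A deterministic automaton with slightly more than $n^2$ states asymptotically attains it, and one with just $n$ states already comes within a finite factor.

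Two lines of earlier work are closest. In hypothesis testing, Hellman and Cover [8] showed that a random two-state automaton can be almost always right while all deterministic automata of a given size do almost no better than guessing. In forecasting, the known comparisons point the other way. Extending a bound of Feder, Merhav and Gutman [5], Cifuentes et al. [4, Proposition 1] proved for two kinds of weather that a rule based on the last $k$ days comes within
$$\sqrt{\ln n/(2(k+1))}\tag{1}$$
of the miss rate of any random $n$-state automaton. They conclude that randomization is worthless as memory grows without bound. The additive bound (1) gives no control of the ratio when misses are rare, and the ratio is what we study here.

A *calendar* is a periodic sequence $y=(y_1,y_2,\dots)$ over a finite set $\Sigma$ of weathers. On day $t$ the decision-maker takes an action in $\Sigma$, and then receives the signal $y_t$. He is paid 1 if his action is $y_t$. Otherwise he is paid 0, and we say that he *misses* the day. This is a deterministic noninteractive Markov decision problem (MDP) in the sense of [10].

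An *automaton* has finitely many states, one of them initial. Its action selection rule assigns a distribution over actions to each state. Its transition rule assigns a distribution over states to each state and signal. It is *deterministic* if all these distributions are degenerate. Its *miss rate* is the long-run expected fraction of missed days, which exists because the day of the year and the state form a finite Markov chain.

Let $R_n(y)$ be the infimum of the miss rates of automata with at most $n$ states. Let $D_m(y)$ be the least miss rate of a deterministic automaton with at most $m$ states. Define $\rho(n,m)$ as the least constant, possibly infinite, such that
$$D_m(y)\le\rho(n,m)\,R_n(y)\qquad\text{for every calendar }y.$$
The example of Kalai and Solan shows that $\rho(2,2)\ge4/3$.

**Example 1** (Showers and a drought). Write 1 for rain and 0 for shine. For a large odd $B$, let the year be
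$$(1011110)^B\,0^{2B+1}.$$
Consider two states, named after the actions taken in them. Signal 1 always leads to state 1. Signal 0 leaves state 0 unchanged, and moves state 1 to state 0 with probability $p=B^{-1/2}$.

Each isolated 0 costs this automaton $1+p$ misses in expectation. The drought and the day after it cost at most $1/p+1$. The yearly total is at most $2B+3\sqrt B$, so the miss rate tends to at most $2/9$. We check in Section 2 that $D_2$ tends to $4/9$. Randomization thus raises the payoff from $5/9$ to $7/9$.

With more states the advantage grows, and it persists against deterministic automata of any given size.

**Theorem 1.** *For every $n\ge4$ and every $m$,*
$$\rho(n,m)\ge\tfrac12(\log n-1).$$
*Calendars with two weathers suffice for this bound.*

**Theorem 2.** (i) *If $n\ge4$ and $m\ge4n^2\lceil\log n\rceil^2$, then*
$$\rho(n,m)\le\tfrac12\log n+\tfrac12\log\log n+3 .$$
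(ii) *For every $n$, $\rho(n,2n)\le(\log n+2)^2$.*

**Theorem 3.** *For every $n$, $\rho(n,n)\le8n$. Moreover, $\rho(2,2)=2$.*

The upper bounds hold for any finite number of weathers. Theorem 3 allows the deterministic automaton no spare state at all. It shows that, for fixed $n$, randomization cannot make misses negligible unless they can be made negligible without it. We do not determine the order of $\rho(n,n)$. Example 2 below shows that the assumption on signals cannot be dropped.

## 2. Proofs of the theorems and an example

**Proof of Theorem 1.** The length of a dry spell will announce the weather of the days that follow it. A random automaton can read the announcement by means of rare transitions, a device that goes back to [8]. A deterministic one cannot.

Let $k=\lfloor\log((n+2)/3)\rfloor\ge1$ and $K=2^k$, and list the binary words of length $k$ as $v_1,\dots,v_K$. Let $M\geq 2$ be a large multiple of $m!$, and put $T_i=M^{2i-1}$. *Season $i$* is the word
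$$0^{T_i}\,1\,v_i .$$
The year will be a concatenation of seasons.

*The random automaton.* There are $K$ waiting states $\tau_1,\dots,\tau_K$, all with action 0. There is also one state for each nonempty binary word of length at most $k$, whose action is the first letter of the word. This makes $3K-2\le n$ states. The initial state is $\tau_1$, and the transitions are as follows.

- On signal 0, state $\tau_j$ with $j<K$ moves to $\tau_{j+1}$ with probability $M^{-2j}$, and otherwise stays. State $\tau_K$ stays.
- On signal 1, state $\tau_j$ moves to $v_j$.
- On either signal, a word loses its first letter. When nothing is left, the automaton moves to $\tau_1$.

Every season therefore starts in $\tau_1$. In season $i$, the dry spell ends in $\tau_i$ unless the automaton needs more than $T_i$ days to reach $\tau_i$, or leaves $\tau_i$ within $T_i$ days. By Markov's inequality the first event has probability at most $\sum_{j<i}M^{2j}/T_i\le2/M$. The second has probability at most $T_iM^{-2i}=1/M$.

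The automaton misses the 1 that ends the spell. If it is then in $\tau_i$, it misses nothing else. Its expected number of misses per season is thus at most $1+3k/M$.

*Deterministic automata.* Fix a deterministic automaton with at most $m$ states, and the state in which it starts a season. On zeros it follows a path into a cycle, and the path and cycle together have at most $m$ states. Every $T_i$ is a positive multiple of $m!$, which has two consequences.

First, the state in which the automaton meets the 1 has already occurred during the spell. It takes the same action on both days, and so misses one of them. Second, this state does not depend on $i$.

Now draw $J$ seasons independently and uniformly. The state in which the automaton starts to read $v_i$ depends only on the earlier seasons. Hence each letter of $v_i$ is missed with conditional probability $1/2$, and the number of misses on these $kJ$ days is binomial with parameters $kJ$ and $1/2$.

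There are finitely many pairs of an automaton and a starting state. By the law of large numbers, for any $\varepsilon>0$ and large $J$, some list of $J$ seasons makes every such pair miss at least $(k/2-\varepsilon)J$ of these days. Take this list as the year.

Every deterministic automaton with at most $m$ states now misses at least $(1+k/2-\varepsilon)J$ days in every year. Therefore
$$\rho(n,m)\ge\frac{1+k/2-\varepsilon}{1+3k/M}.$$
Since $k>\log n-3$, the right side exceeds $\frac12(\log n-1)$ for small $\varepsilon$ and large $M$. $\square$

The upper bounds use two published results.

**Fact 1** (Kalai and Solan [10, Theorem 1 and its proof]). *In a noninteractive MDP, the action selection rule of any automaton can be replaced by a deterministic one, with the same states and transitions, without lowering the average payoff.*

**Fact 2** (Fine and Wilf [7]). *Two sequences with periods $p$ and $p'$ that agree on $p+p'$ consecutive days are identical.*

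Fix a calendar $y$ and an automaton $C$ with state set $S$, where $|S|\le n$. Let $\mu_T$ be the expected number of misses of $C$ in the first $T$ days.

For a finite word $w$, let $f_s(w)$ be the probability that $C$, started in $s$ and fed $w$, misses no day of $w$. Given an integer $q\ge2$, put
$$L=\{w: f_s(w)>1/q\text{ for some }s\in S\},\qquad N=(q-1)n .$$
Thus $L$ consists of the words that $C$ has a fair chance of forecasting perfectly.

**Lemma 1.**

(a) *Every block of consecutive letters of a word in $L$ is in $L$.*

(b) *If $W\subseteq L$ and no word of $W$ is a prefix of another, then $|W|\le N$.*

(c) *If $y_1\cdots y_T$ contains $J$ disjoint blocks that are not in $L$, then $J\le\frac q{q-1}\mu_T$.*

(d) *If $w\in L$ is longer than $N$, then $w$ with its first $N$ letters deleted has a period at most $N$.*

**Proof.** Wherever a block $v$ occurs, condition on the state at its beginning. The probability of no miss on $v$ is then seen to be at most $\max_sf_s(v)$. This gives (a) and (c).

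If $C$ starts in $s$ and is fed its own actions as signals, then $f_s(w)$ is the probability that its output begins with $w$. For $w\in W$ these events are disjoint. So each $s$ has $f_s(w)>1/q$ for at most $q-1$ words of $W$, which gives (b).

For (d) we use an argument in the manner of Morse and Hedlund [13]. The suffixes of $w$ that start at positions $1,\dots,N+1$ are in $L$. By (b), the suffix starting at some $j$ is a prefix of the suffix starting at some $i<j$. The latter then has period $j-i\le N$. $\square$

The next lemma is the standard step in the randomized form of the halving algorithm [3,11].

**Lemma 2.** *Let $\pi_c\ge0$ and $\sum_{c\in\Sigma}\pi_c\le1$. There is a mixed action that misses each weather $c$ with probability at most $\frac12\log(1/\pi_c)$.*

**Proof.** Action $c$ needs probability at least $1+\frac12\log\pi_c$. This is positive only when $\pi_c>1/4$, which happens for $j\le3$ weathers. If $j\geq1$, concavity shows that the positive requirements sum to at most $j-\frac j2\log j\le1$. $\square$

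**Proof of Theorem 2.** By Fact 1, it suffices to construct automata with deterministic transitions and random actions. Both constructions run the halving algorithm and restart it when it fails. Restarting is familiar from the problem of tracking a changing expert [9]. The additional task here is to use boundedly many states while incurring no additive loss per day.

(i) Let $q=\lceil\log n\rceil+1$, so that $N=n\lceil\log n\rceil$.

Consider a word $u\in L$ of length $3N$. By Lemma 1(d) and Fact 2, its last $2N$ letters extend to a unique sequence $z^u$ of period at most $N$. For the same reason, every word of $L$ that begins with $u$ agrees with $z^u$ from position $N+1$ on.

The automaton $A$ has a state for each word of $L$ of length less than $3N$. For each $u\in L$ of length $3N$, it also has a cycle of at most $N$ states that recites the continuation of $u$ according to $z^u$. By Lemma 1(b), $L$ has at most $N$ words of each length, so $A$ has at most $4N^2$ states.

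The initial state is the empty word, and a *restart* is a return to it. In state $w$, on signal $c$, the automaton restarts if $wc\notin L$. Otherwise it moves to $wc$, entering the appropriate cycle if $|wc|=3N$. In a cycle it advances as long as it is right, and restarts at the first miss.

Put $F(w)=\sum_sf_s(w)$, so that $\sum_cF(wc)=F(w)$. In state $w$, the automaton uses the mixed action of Lemma 2 for $\pi_c=F(wc)/F(w)$.

The restarts cut the calendar into segments. No completed segment is in $L$. For a segment that ends in a cycle, this is because its last letter departs from $z^u$. By Lemma 1(c), at most $\frac q{q-1}\mu_T$ segments are completed in $T$ days.

Within a segment, the bounds of Lemma 2 telescope. The function $F$ starts at $|S|\le n$ and exceeds $1/q$ on $L$. So the days before the last one cost at most $\frac12\log(nq)$ expected misses, and the last day costs at most one. An unfinished segment costs no more. The miss rate of $A$ is therefore at most
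$$\frac q{q-1}\Bigl(1+\tfrac12\log(nq)\Bigr)$$
times that of $C$. For $n\ge4$ this factor is at most $\frac12\log n+\frac12\log q+\frac52$, and $\log q\le\log\log n+1$. Taking the infimum over $C$ proves (i).

(ii) Let $q=2$. Cut the first $T$ days greedily into *phrases*:
$$y_1\cdots y_T=(u_1c_1)\cdots(u_Jc_J)\,u_{J+1},\qquad u_i\in L,\quad c_i\in\Sigma,\quad u_ic_i\notin L.\tag{2}$$
By Lemma 1(c), $J\le2\mu_T$.

The words with $f_s(w)>1/2$ are the finite prefixes of a single word $w_s$, which may be finite or infinite. If $w_s$ is nonempty, let $\lambda(s)$ be its first letter. By Lemma 1(a) and the finiteness of $S$, the rest of $w_s$ is a prefix of $w_{g(s)}$ for some state $g(s)$. If $w_s$ is empty, choose $\lambda(s)$ and $g(s)$ arbitrarily.

Label the edge $s\to g(s)$ by $\lambda(s)$. Then every word of $L$ is spelled by a walk in this graph.

We thin the graph by the heavy path method [14]. Keep all edges on cycles, and drop all edges that enter a cycle from outside. For a vertex off the cycles, let its *size* be the number of vertices from which it can be reached, itself included. Among the edges entering such a vertex, keep only one, coming from a vertex of largest size.

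Every vertex now has at most one kept incoming edge. Crossing a dropped edge either enters a cycle or at least doubles the size. Hence a walk crosses at most $\log n+1$ dropped edges.

Let $V(w)$ be the set of endpoints of walks that spell $w$ along kept edges, with $V(w)=S$ for the empty word. If $V(w)$ and $V(w')$ meet, then one word is a suffix of the other, and the two sets are nested. Hence there are at most $2n-1$ distinct nonempty sets $V(w)$. This is the counting argument behind the subword automaton of [1].

These sets are the states of $A$, and $S$ is initial. The set $V(wc)$ is determined by $V(w)$ and $c$, and $\sum_c|V(wc)|\le|V(w)|$. On signal $c$, the automaton moves from $V(w)$ to $V(wc)$ if this set is nonempty, and otherwise restarts at $S$. Its actions come from Lemma 2 with $\pi_c=|V(wc)|/|V(w)|$. As before, each segment between restarts costs at most $1+\frac12\log n$ expected misses.

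For each $u_i$ in (2), choose a walk that spells it, and mark the days on which the walk crosses a dropped edge. Mark also the days of the letters $c_i$. There are at most $(\log n+2)(J+1)$ marked days.

A block without marked days is spelled along kept edges. So every completed segment contains a marked day. The ratio of miss rates is thus at most
$$2(\log n+2)\bigl(1+\tfrac12\log n\bigr)=(\log n+2)^2.\qquad\square$$

For Theorem 3 we need a different idea. All $n$ states may be occupied in reciting periodic patterns, and none is left to organize a search for the current one. The next lemma shows that the transitions taken after misses can carry out this search by themselves.

Its proof orders the patterns as in the extended Burrows–Wheeler transform [2,12], and moves through them as in backward search [6]. What has to be added is a choice of transitions that prevents the automaton from staying one place away from the truth forever.

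**Lemma 3.** *Let $Z$ be a set of $r\ge1$ two-sided periodic sequences that is closed under the shift $(\sigma z)_t=z_{t+1}$. There is a deterministic automaton with $r$ states which, started in any state and fed $z_0,z_1,\dots$ for any $z\in Z$, misses no day $t\ge2r$.*

**Proof.** Distinct members of $Z$ cannot agree on $r$ consecutive days. If they lie in the same orbit of $\sigma$, they have a common period at most $r$. Otherwise their least periods sum to at most $r$, and Fact 2 applies.

Order $Z$ lexicographically by the past $(z_{-1},z_{-2},\dots)$, and identify it with $\{1,\dots,r\}$. Write $\lambda(z)=z_0$ and $Z_c=\{z:\lambda(z)=c\}$. The order has the following property:
$$\sigma\text{ maps each }Z_c\text{ increasingly onto an interval.}\tag{3}$$

The states are the members of $Z$, and the action in state $p$ is $\lambda(p)$. On signal $c$, the automaton moves to $\sigma\hat p$, where $\hat p\in Z_c$ is a *rounding* of $p$. (If $Z_c$ is empty, the transition is arbitrary.) If $p\in Z_c$, then $\hat p=p$. Otherwise $\hat p$ is the nearest member of $Z_c$ below $p$ or the nearest one above, chosen as follows.

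- If exactly one of $p-1$ and $p+1$ is in $Z_c$, round to it.
- If neither is, take any available choice.
- If both are, call $p$ *contested*. The direction is chosen in Step 3.

Thus $p$ is contested exactly when $\lambda(p-1)=\lambda(p+1)\ne\lambda(p)$.

On day $t$, call $x=\sigma^tz$ the *true position*. Once the state equals the true position, it does so forever and there are no more misses.

*Step 1: after $r$ days the state is within one of the true position.* Suppose that the state is $p>x$, and let $c=\lambda(x)$. Then $\hat p\ge x$, so $\sigma\hat p\ge\sigma x$.

By (3), a member strictly between $\sigma x$ and $\sigma\hat p$ has the form $\sigma u$, with $u\in Z_c$ and $x<u<\hat p$. The definition of rounding then gives $x<u<p$. The case $p<x$ is symmetric.

A member strictly between the state and the true position after $r$ days would therefore come from some $u\ne z$ that agrees with $z$ on $r$ consecutive days. There is no such $u$. The same argument shows that the state never crosses to the other side of the true position.

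*Step 2: closing the last gap.* Suppose that the state is $x+1$.

- If $\lambda(x+1)=\lambda(x)$, the state remains one above the true position.
- If the labels differ and $x+1$ is not contested, it is rounded to $x$, and the gap closes.
- If $x+1$ is contested, the gap closes provided that it is rounded down.

Give each orbit $O$ two *sides*, $O^+$ and $O^-$. Call $O^+$ *safe* if $O$ contains $r$, or contains some $x$ such that $\lambda(x+1)\ne\lambda(x)$ and $x+1$ is not contested. Define safety of $O^-$ symmetrically, using $1$ and $x-1$.

Form a graph whose vertices are the sides. Each contested $p$ contributes an edge, which joins the upper side of the orbit of $p-1$ to the lower side of the orbit of $p+1$. Rounding $p$ down *serves* the first endpoint, and rounding it up serves the second.

The true position runs through its whole orbit within $r$ days. So, if every side is safe or served, the gap closes by day $2r$.

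*Step 3: every side can be made safe or served.* It suffices to show that every component of the graph has a safe vertex. We can then root a spanning tree of each component at a safe vertex, and let each tree edge serve its endpoint farther from the root.

Suppose that some component has no safe vertex. Let $U$ be the union of the orbits whose upper side lies in this component, and let $V$ be the corresponding union for lower sides. For $x\in U$, the member $x+1$ exists, and by (3) one of the following holds.

(A) $\lambda(x+1)=\lambda(x)$, and $\sigma x+1=\sigma(x+1)$.

(B) $x+1$ is contested, $x+2\in V$, and $\sigma x+1=\sigma(x+2)\in V$.

Case (A) cannot hold throughout an orbit, since $x$ and $x+1$ would then be the same sequence. Case (B) gives $\sigma x+1\in V$, and case (A) passes the property $x+1\in V$ on from $x$ to $\sigma x$. Hence
$$U+1\subseteq V,\qquad\text{and symmetrically}\qquad V-1\subseteq U.$$

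Now take $v\in V$, so that $v-1\in U$. Apply $\sigma$ to the pair $(v-1,v)$ as long as (A) holds. We arrive at a pair $(x,x+1)$ in case (B), where $x+1$ lies in the orbit of $v$. Since $x+2\in V$, we have $x+1\in U$, and therefore $v\in U$.

Thus $V\subseteq U$, and so $U+1\subseteq U$. But $U$ is finite, and it is nonempty because $U\cup V$ is. This is a contradiction. $\square$

**Proof of Theorem 3.** *The bound $8n$.* Take $q=2$, so that $N=n$. Let $Z$ consist of the two-sided sequences of period at most $n$ all of whose blocks of length $2n$ are in $L$. This set is closed under the shift. By Fact 2, its members have distinct blocks $z_0\cdots z_{2n-1}$. Hence $|Z|\le n$, by Lemma 1(b).

Let $A$ be the automaton of Lemma 3, or any deterministic one-state automaton if $Z$ is empty. We claim that $A$ misses at most $4n$ days of each phrase in (2), the unfinished one included.

This is clear if $|u_i|<4n$. Otherwise, by Lemma 1(d), the part of $u_i$ after its first $n$ letters has a period at most $n$. This part has length at least $3n$, so it contains every block of length $2n$ of its periodic extension. The extension therefore lies in $Z$. By Lemma 3, $A$ can miss only the first $3n$ days of the phrase and its last day.

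So $A$ misses at most $4n(2\mu_T+1)$ of the first $T$ days, and $\rho(n,n)\le8n$.

*The bound $\rho(2,2)\le2$.* By Fact 1, assume that $C$ has deterministic actions. If it uses only one action, there is nothing to prove. Otherwise name its two states after their actions $a$ and $b$. For $c,d\in\{a,b\}$, let $P(d\mid c)$ be the probability that $C$ moves from state $c$ to state $d$ on signal $c$.

Let $A$ move to state $a$ after signal $a$, and to state $b$ after any other signal. In state $c$, let it take action $d$ with probability $P(d\mid c)$.

If $y_t$ and $y_{t+1}$ are both in $\{a,b\}$, then $C$ is right on both days with probability at most $P(y_{t+1}\mid y_t)$. This is the probability that $A$ is right on day $t+1$. In all other cases $C$ surely misses one of the two days. Hence
$$\Pr(A\text{ misses }t+1)\le\Pr(C\text{ misses }t)+\Pr(C\text{ misses }t+1).$$
Average over $t$, and apply Fact 1 to $A$.

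*The bound $\rho(2,2)\ge2$.* We compute the limiting miss rates of deterministic automata in Example 1. An eventually constant action gives $4/9$ or $5/9$.

Otherwise, name the states after their actions. Each signal either resets the automaton to a fixed state, keeps the state, or swaps the two states. Exchanging the two actions turns a miss rate $\alpha$ into $1-\alpha$. Up to this exchange, the following cases remain.

- Each signal resets to the state of the same name. There are four misses per block, and the rate is $4/9$.
- Signal 1 resets to state 1, and signal 0 swaps. Days 1, 2, 3 and 7 of a block are missed, as is half of the drought. The rate is $5/9$.
- Signal 0 resets to state 0, and signal 1 swaps. Days 1, 2, 3 and 5 of a block are missed. The rate is $4/9$.
- One signal swaps and the other keeps the state. A year has $5B$ ones and $4B+1$ zeros, both odd. Consecutive years start in opposite states, and the rate is $1/2$.
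- Both signals swap. Consecutive blocks start in opposite states, and half of the drought is missed. The rate is $1/2$.

Hence $D_2\to4/9$, while $\limsup R_2\le2/9$. $\square$

**Example 2** (An extra signal). This example shows that the upper bounds fail once a signal may say more than which action was right. Add a third signal $*$, given on certain days on which the right action is 0. In the proof of Theorem 1, take $k=1$ and replace season $i$ by
$$0^{T_i}*v_i .$$
The problem is still deterministic, periodic and noninteractive, and the decision-maker still learns his payoff.

Let the four-state random automaton react to $*$ as it did to 1. It no longer misses the day that ends the spell, so it makes at most $3/M$ expected misses per season. The argument for deterministic automata with at most $m$ states still gives at least $1/2-\varepsilon$ misses per season, on the days $v_i$. As $M$ grows, the ratio tends to infinity, whatever $m$ may be.

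## 3. Interpretation and discussion

1. *Theorems 1 and 2: The value of one miss.* Rare transitions let a random automaton learn things that a deterministic automaton cannot. Theorem 1 uses this to collect about $\log n$ bits during a dry spell. Spending the bits costs a miss, because the end of the spell cannot be foreseen. The deterministic automaton must instead acquire them from the weather, at half a miss per bit. Theorem 2 says that randomization has no asymptotically better use. In Example 2 the end of the spell is free, and the bound disappears.

2. *On ratios and differences.* The years in Theorem 1 are very long and the miss rates very small. By (1), the rates must tend to zero as $m$ grows, if the ratio is to stay bounded away from one. The theorem is therefore most relevant when misses are rare and expensive. With two states the extremal ratio already occurs at ordinary rates. For two weathers $D_2\le1/2$, so Theorem 3 gives $D_2-R_2\le1/4$. Example 1 approaches a difference of $2/9$, against $1/12$ in [10].

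3. *Lemma 3: Finding one's place without a coin.* A random automaton that has lost its place among several periodic patterns can jump to a random state after each miss. It need not remember which guesses have failed. One might expect a deterministic automaton to need extra states for such a record. Lemma 3 shows that it needs none.

4. *On the environment.* The proofs of the upper bounds compare expected numbers of misses along each finite weather sequence, up to an additive constant. They make no use of periodicity. By taking expectations, the bounds extend to every finite noninteractive MDP in which the signal is a function of the state of the world, and the payoff is 1 when the action equals the signal and 0 otherwise. The lower bounds need only deterministic calendars.

5. *Open problems.* Three questions remain.

   (a) What is the order of $\rho(n,n)$? We have placed it between $\frac12(\log n-1)$ and $8n$.

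   (b) Is $\rho(n,2n)=O(\log n)$?

   (c) Is $2/9$ the supremum of $D_2-R_2$ over calendars with two weathers?
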